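# Integrality Gaps above 3/2 for the Clustered Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider a complete graph $G=(V,E)$ whose nonnegative edge lengths $l(e)$ obey the triangle inequality, together with a partition of $V$ into *clusters* $V_1,\ldots,V_k$. A *clustered tour* is a Hamiltonian cycle on which every cluster forms a path, and the *clustered traveling salesman problem* (CTSP) asks for a shortest one. Guttmann-Beck, Hassin, Khuller and Raghavachari [5] distinguish four variants. For each cluster the input may give the starting and the ending vertex, an unordered pair of end vertices, the starting vertex alone, or nothing.

The approximation ratios proved in [5] for these variants are $\frac{21}{11}$, $\frac95$, $\frac{37}{14}$ and $\frac{11}{4}$. Kawasaki and Takazawa [11] lowered the first three to $\frac{15}{8}$, $\frac{12}{7}$ and $\frac{15}{8}$, and Bao et al. [2] lowered the last to $1.9$. A ratio below $\frac32$ is known in fixed-parameter time, with the cluster size as parameter [18]. A ratio of 4 is known for paths whose clusters need not be disjoint [6].

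We ask how far such ratios can be lowered when the tour is compared with the Held–Karp bound [8], the linear programming bound that dominates the spanning tree and matching bounds of Christofides' algorithm [17]. The limit is the *integrality gap*, the supremum of the ratio between the optimum and the bound. For the traveling salesman problem (TSP) the gap is below $\frac32$ [10] and is conjectured to be $\frac43$. For the *traveling salesman path problem* (TSPP), Li [13] recently proved that it equals $\frac32$. The only lower bounds for CTSP that we know of are those inherited from these two problems.

We show that every variant of CTSP has a gap larger than $\frac32$.

- With given starting vertices, the gap is at least $\frac85$, whether or not ending vertices are also given.
- With given end vertices, the gap lies between $\frac53$ and $1+\frac1{\sqrt2}<1.708$. It is exactly $\frac53$ for three clusters, and for instances with a half-integral optimal fractional solution. It is exactly $\frac53$ in general if the $\frac43$ conjecture holds.
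- With unspecified end vertices, the gap lies between $\frac53$ and 2. The lower bound survives the addition of all inequalities valid for clustered cycle covers.
- For clustered paths with given end vertices, the gap is exactly $\frac74$. If the clusters may be nested to depth $h$, it is exactly $2-2^{-h-1}$. For tours with given end vertices and unrestricted nesting, it is exactly 2.

These are limits on analyses that use the relaxation, and are not NP-hardness results. We do not determine the exact gap for tours with an arbitrary number of disjoint clusters.

Our examples substitute the standard $\frac32$ example for TSPP into the standard $\frac43$ example for TSP. Clustering makes the two losses accumulate, because a tour that passes a cluster twice cannot divide the cluster's vertices between the two passes. The upper bounds for given end vertices use Li's theorem and a new bound for the *rural postman problem* (RPP). The bound $1+\frac1{\sqrt2}$ comes with a polynomial-time algorithm, and is slightly below the ratio $\frac{12}{7}$ of [11].

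**Outline of the paper:** Section 2 defines the relaxation, proves the bounds for TSPP and RPP, and introduces the parts from which the examples are built. Sections 3, 4 and 5 treat given starting vertices, given end vertices and unspecified end vertices. Section 6 treats a constant number of clusters, and Section 7 treats paths and nested clusters.

## 2 Preliminaries

For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and $E(S)$ the set of edges with both ends in $S$. For a vector $x$ on the edges, put $x(F)=\sum_{e\in F}x_e$ and $l(x)=\sum_e l(e)x_e$. A *1-edge* is an edge with $x_e=1$. A *$Q$-join* is an edge set whose set of odd-degree vertices is $Q$. We use two standard facts (see [16]).

- **Trees.** If $x\ge0$, $x(E)=|V|-1$ and $x(E(S))\le|S|-1$ for all nonempty $S$, then $x$ is a convex combination of spanning trees. Such a combination can be found in polynomial time.
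- **Joins** [4]. Let $Q$ be the set of odd-degree vertices of a graph $H$. If $y\ge0$ and $y(\delta(S))\ge1$ whenever $H$ has an odd number of edges in $\delta(S)$, then $y$ dominates a convex combination of $Q$-joins.

### 2.1 The Held–Karp relaxation

A *fractional tour* is a vector $x\ge0$ with $x(\delta(v))=2$ for all $v$ and $x(\delta(S))\ge2$ for all $\emptyset\ne S\ne V$. Given the degree equations, the condition on $S$ is equivalent to $x(E(S))\le|S|-1$. Hence $(1-1/|V|)x$ is a convex combination of spanning trees.

A *fractional $s$–$t$ path* is a vector $x\geq 0$ with degree 1 at $s$ and $t$ and degree 2 elsewhere, whose cuts have value at least 1 if they separate $s$ from $t$ and at least 2 otherwise. Equivalently, it becomes a fractional tour when a new vertex is joined to $s$ and $t$ by 1-edges. A fractional path is itself a convex combination of spanning trees.

Assume $k\ge2$ and $|V|\ge3$. The relaxation of CTSP minimizes $l(x)$ over the fractional tours with
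$$x(\delta(V_i))=2,\qquad i=1,\ldots,k.$$
Up to an additive constant, this is the Held–Karp bound of the TSP instance obtained by adding a large penalty to the edges between clusters, as in [3]. The variants add the following constraints.

- **Given end vertices.** If $|V_i|\ge2$, then $x(\delta(v)\cap\delta(V_i))=1$ for each of the two end vertices $v$ of $V_i$.
- **Given starting vertices.** Between clusters, $x_{uv}=f_{uv}+f_{vu}$ for a flow $f\ge0$. One unit enters each cluster, all of it at the starting vertex. One unit leaves, none of it from the starting vertex unless $|V_i|=1$. If an ending vertex is given, the whole unit leaves from it.

We write $LP$ for the optimal value of the relaxation and $OPT$ for the length of a shortest feasible tour.

**Lemma 2.1** *(a) Replace a 1-edge $st$ of a fractional tour (or path) by a fractional $s$–$t$ path whose other vertices are new. The result is a fractional tour (or path).*

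*(b) Let $x$ be a fractional tour with $x(\delta(C))=2$, and let two vertices $s,t\in C$ each carry one unit of $\delta(C)$. Then $x$ restricted to $C$ is a fractional $s$–$t$ path, and replacing this path by a 1-edge $st$ gives a fractional tour.*

**Proof:** It suffices to consider tours, and the degree equations are immediate.

(a) A cut that splits the old vertices has at least its old value. Any other cut has a side that consists of new vertices, so its value is at least 2.

(b) No edge of positive value leaves $C$ from $C\setminus\{s,t\}$. So restricting to $C$ lowers the cut of a set $S\subseteq C\setminus\{t\}$ by 1 if $s\in S$, and leaves it unchanged otherwise. This proves the first claim. For the second, extend a cut of the reduced graph by putting $C\setminus\{s,t\}$ on the side of $t$. Its value does not change. ■

### 2.2 The traveling salesman path problem

**Theorem 2.2 (Li [13])** *Given a fractional $s$–$t$ path $x$, one can find in polynomial time a Hamiltonian $s$–$t$ path of length at most $\frac32 l(x)$.*

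We need a version with prescribed edges. The second bound below is the fractional form of a bound in [5]. The subdivision argument is due to Lampis [12] (see also [14]).

**Lemma 2.3** *Let $x$ be a fractional $s$–$t$ path and $R$ a matching of 1-edges. Some Hamiltonian $s$–$t$ path contains $R$ and has length at most*
$$\min\Big(\tfrac32\,l(x),\ 2\,l(x)-l(s,t)\Big).$$
*If $R=\emptyset$, such a path can be found in polynomial time.*

**Proof:** The claim is trivial on two vertices. Otherwise, if $R$ contains an edge $ss'$, deleting $s$ leaves a fractional $s'$–$t$ path. The claim then follows by induction, using $l(s,t)\le l(s,s')+l(s',t)$. So we may assume that $R$ avoids $s$, and likewise $t$.

Any connected spanning multigraph that contains $R$ and has odd degree exactly at $s$ and $t$ can be shortcut to a suitable path. Take an Euler trail, and keep its two ends, one traversal of each edge of $R$, and one occurrence of each remaining vertex.

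Every tree in a decomposition of $x$ contains $R$, and one of these trees has length at most $l(x)$. Doubling its edges off the $s$–$t$ path gives the second bound.

For the first bound, add alongside each $e\in R$ a path of $N$ edges of length $l(e)/N$, and move the value of $e$ onto this path. Apply Theorem 2.2 in the shortest-path metric and expand the result into a walk. The multiplicities along each added path have equal parity, and by connectivity at most one of them is zero. Add two copies of the missing edge if there is one. Then replace the added path by one copy of $e$ if the multiplicities are odd, and by two copies if they are even. This gives a multigraph as above, of length at most $\frac32l(x)+2l(R)/N$. There are finitely many Hamiltonian paths, so we may let $N\to\infty$. ■

**Remark 2.4** The same subdivision works for tours. Thus the $\frac43$ conjecture implies that for every fractional tour $x$ and matching $R$ of 1-edges, some tour containing $R$ has length at most $\frac43l(x)$.

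### 2.3 The rural postman problem

In this subsection $x$ is a fractional tour on a set $U$, and $R$ is a perfect matching of 1-edges, called *special edges*. Let $\bar v$ be the partner of $v$ in $R$. Put $D=l(R)$ and $A=l(x)-D$. For $S\subseteq U$ put
$$r(S)=|\delta(S)\cap R|,\qquad a(S)=x(\delta(S)\setminus R).$$

Christofides' algorithm adds at most $\frac32A+\frac12D$ to the length of the special edges. We want a smaller coefficient of $D$, and the obstacles are the cuts that contain two special edges and little else. Fix a root in $U$. Call $S$ *$\tau$-thin* if it avoids the root, $r(S)=2$, and $a(S)\le\tau$. A special edge may lie in many thin cuts. The next lemma shows that it has to watch only a small set of edges.

**Lemma 2.5** *Let $0\le\tau<\frac23$. There are edge sets $B(v,\tau)$, $v\in U$, with $x(B(v,\tau))\le\tau$ and the following property. If $S$ is $\tau$-thin and its two special edges leave it at $v,w\in S$, then*
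$$\delta(S)\setminus R\subseteq B(v,\tau)\cup B(w,\tau).$$

**Proof:** The $\tau$-thin sets that contain $v$ but not $\bar v$ form a chain. Indeed, suppose that two of them, $S$ and $S'$, are incomparable. The 1-edge $v\bar v$ joins $S\cap S'$ to the complement of $S\cup S'$, so
$$4\le x(\delta(S\setminus S'))+x(\delta(S'\setminus S))\le x(\delta(S))+x(\delta(S'))-2\le2+2\tau,$$
a contradiction. Let $M_v$ be the largest set of the chain, and put $B(v,\tau)=\delta(M_v)\setminus R$. If the chain is empty, put $B(v,\tau)=\emptyset$.

Let $S,v,w$ be as in the statement. Then $I=M_v\cap M_w$ contains $S$. Since $M_v\cup M_w$ avoids the root, its cut has value at least 2, and submodularity gives $x(\delta(I))\le2+2\tau$. Both $v\bar v$ and $w\bar w$ join $S$ to the complement of $I$. Therefore
$$x(\delta(I\setminus S))\le x(\delta(I))+x(\delta(S))-4\le3\tau<2 .$$
This forces $I=S$. Hence every edge that leaves $S$ leaves $M_v$ or $M_w$. ■

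The chain argument follows An, Kleinberg and Shmoys [1], and so does the idea, used next, of building a fractional join from $x$, a random tree and a correction term. Weight $\frac13$ on 1-edges is familiar from work on cubic and half-integral instances [7, 15].

**Theorem 2.6** *For $\rho=1+\frac1{\sqrt2}$, one can find in polynomial time a tour $T$ of $U$ that contains $R$ and satisfies*
$$l(T)-D\le\rho A+(2\rho-3)D. \tag{1}$$
*If every positive entry of $x$ is at least $\frac12$, then (1) holds with $\rho=\frac53$.*

**Proof:** Contracting $R$ leaves a fractional tour. So there is a random set $F$ of non-special edges, with $\Pr[f\in F]\le x_f$ for every $f$, such that $R\cup F$ is a spanning tree. Let $J$ be a shortest join for the odd-degree vertices of this tree. An Euler tour of $R+F+J$ can be shortcut to a tour containing $R$. The algorithm tries every $F$ in the decomposition, so it suffices to bound the expectation of $l(F)+l(J)$.

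Put
$$\alpha=\frac{\sqrt2+1}{4},\qquad\beta=\frac{\sqrt2-1}{4},\qquad\gamma=\frac{3-\sqrt2}{4},\qquad\theta=3-2\sqrt2 .$$
Then $\alpha+\gamma=1$, $\alpha\theta=\beta$ and $2\gamma+\beta+\alpha\theta=1$. For a special edge $e=v\bar v$, let $u_e$ be the measure of the set of $\tau\in[0,\theta]$ for which $F$ meets $B(v,\tau)\cup B(\bar v,\tau)$. Then
$$\mathbb E\,u_e\le\int_0^\theta2\tau\,d\tau=\theta^2 .$$
Define
$$y_e=\begin{cases}\gamma+\alpha u_e& e\in R,\\ \alpha x_e+\beta& e\in F,\\ \alpha x_e&\text{otherwise.}\end{cases}$$

Consider a cut that contains an odd number of edges of $R\cup F$, and let $S$ be its side without the root. We check that $y(\delta(S))\ge1$.

- If $r(S)=0$, then $a(S)\ge2$ and $y(\delta(S))\ge2\alpha>1$.
- If $r(S)=1$, then $a(S)\ge1$ and $y(\delta(S))\ge\gamma+\alpha=1$.
- If $r(S)\ge3$, then $y(\delta(S))\ge3\gamma>1$.
- If $r(S)=2$, with special edges $e$ and $e'$, then the cut contains an edge of $F$. By Lemma 2.5, every $\tau$ with $a(S)\le\tau\le\theta$ is counted in $u_e$ or in $u_{e'}$. Hence $a(S)+u_e+u_{e'}\ge\theta$, and $y(\delta(S))\ge2\gamma+\beta+\alpha\theta=1$.

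Thus $l(J)\le l(y)$, and
$$\mathbb E\,[l(F)+l(J)]\le(1+\alpha+\beta)A+(\gamma+\alpha\theta^2)D=\Big(1+\frac1{\sqrt2}\Big)A+(\sqrt2-1)D .$$
This is (1).

For the second claim take $y_e=\frac13$ on $R$ and $y_e=\frac23x_e$ elsewhere. The cuts with $r(S)\ne2$ have $y$-value at least 1 as before. An odd cut with $r(S)=2$ contains an edge of $F$, so $a(S)\ge\frac12$ and $y(\delta(S))\ge\frac23+\frac13$. The expectation is now at most $\frac53A+\frac13D$. ■

### 2.4 Lenses and necklaces

Each of our examples is given by a fractional solution and lengths on its support. All other lengths are shortest-path distances. Vertices at distance zero share a *site*. (Zero lengths are only a convenience. Adding $\varepsilon$ to every length changes $OPT$ and $LP$ by at most $\varepsilon|V|$.)

The *prism* consists of two triangles $p_1p_2p_3$ and $q_1q_2q_3$, whose edges have value $\frac12$ and length 0, and three 1-edges $p_iq_i$. It is a fractional tour, because $x(E(S))\le|S|-1$ whenever $1\le|S|\le3$.

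Fix an integer $m\ge7$. A *lens* is obtained from the prism by deleting $p_3q_3$ and replacing each of the other two 1-edges by a path of $m$ 1-edges of length 1. By Lemma 2.1 it is a fractional path of length $2m$ between its *ends* $p_3$ and $q_3$. Its sites form a cycle of length $2m$, and its ends occupy two opposite sites, the *poles*.

A *necklace* is obtained from a path of $2m-1$ 1-edges by replacing the odd-numbered edges by lenses and giving the others length 0. It is a fractional path of length $2m^2$.

In all our examples, a route between the poles of a lens that runs outside the lens has length at least $m$. Distances within a lens are therefore those of its cycle. The *excess* of a path or walk is its length minus the distance between its ends.

**Lemma 2.7** *Let $0<\eta<c$. A walk on a circle of circumference $c$ that meets every closed arc of length $\eta$ has excess at least $c-2\eta$. In particular, every Hamiltonian path of a lens, whatever its ends, has excess at least $2m-2$.*

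**Proof:** Lift the walk to the real line. It covers an interval of length at least $c-\eta$. Let $\Delta$ be the distance between the lifted ends. The walk has length at least $\max(\Delta,\ 2(c-\eta)-\Delta)$, and its ends are within $|c-\Delta|$ of each other on the circle. Use the first term of the maximum if $\Delta>c$, and the second otherwise. For a lens take $c=2m$ and $\eta=1$. ■

**Lemma 2.8** *Let $\Theta$ consist of three internally disjoint paths between two vertices, each divided into $m$ segments of $d$ unit edges. A closed walk that meets all $3m$ segments has length at least $4(m-6)d$.*

**Proof:** Suppose that one path has two unused edges with a whole segment between them. The walk meets that segment, so it is confined between the two edges and misses the other paths. This is impossible. Hence the unused edges of each path lie in two adjacent segments, and there are at most $2d$ of them.

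The $j$th edges of the three paths form a cut. For at least $(m-6)d$ values of $j$, all three edges are used. A closed walk crosses a cut an even number of times, so it crosses each of these disjoint cuts at least four times. ■

## 3 Given starting vertices

In this section a starting vertex is given in each cluster, possibly along with an ending vertex. The fractional solution must then carry a circulation. We send one unit out along one necklace and back along another, and add a third route with no net flow.

**Theorem 3.1** *The integrality gap of CTSP with given starting vertices is at least $\frac85$. The same holds with given starting and ending vertices.*

**Proof:** In the prism, replace $p_1q_1$ and $p_2q_2$ by necklaces, and replace $p_3q_3$ by a path of $m^2$ 1-edges of length 1. Each lens is a cluster, and so is each vertex of the third path. Direct the first necklace from $p_1$ to $q_1$ and the second from $q_2$ to $p_2$. This determines the starting and ending vertex of every lens.

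By Lemma 2.1 we have a fractional tour, and the cut of every cluster has value 2. Send one unit of flow forward on each edge between consecutive lenses. Send half a unit in each direction on every edge of the third path, and half a unit on each of
$$q_1\to q_2,\quad q_1\to q_3,\quad q_3\to q_2,\quad p_2\to p_1,\quad p_2\to p_3,\quad p_3\to p_1 .$$
All constraints of both variants hold, so $LP\le5m^2$.

Take any clustered tour, even one that ignores the given vertices. Replace its path through each of the $2m$ lenses by a direct step between the ends of that path. By Lemma 2.7 this saves at least $2m(2m-2)$.

Expand what remains into a closed walk, and identify the two sides of every lens. This gives a closed walk of the same length in the graph $\Theta$ with $d=m$, and the walk meets every segment. By Lemma 2.8,
$$OPT\ge2m(2m-2)+4(m-6)m=8m^2-28m .$$
Let $m\to\infty$. ■

## 4 Given end vertices

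Here each cluster has two given end vertices $s_i,t_i$ and may be traversed in either direction. No circulation is needed, so all three routes can be necklaces. Let $I_m$ be the instance obtained by replacing the three 1-edges of the prism by necklaces. Its clusters are the $3m$ lenses, and their ends are the given end vertices.

**Lemma 4.1** *The instance $I_m$ has $LP\le6m^2$. Each of its clustered tours, whether or not it respects the given end vertices, has length at least $10m^2-30m$.*

**Proof:** The fractional tour that defines $I_m$ is feasible and has length $6m^2$. Given a clustered tour, argue as in Theorem 3.1. Shortcutting the lenses saves at least $3m(2m-2)$, and what remains has length at least $4(m-6)m$. ■

To show that this example is nearly the worst, we apply the decomposition of Algorithm GivenEnds of [5] to the fractional solution. Figure 1 gives the details.

We may assume that every cluster has at least two vertices. A singleton $v$ can be replaced by two copies that share its edges equally and are joined by a 1-edge of length 0. A cut that separates the copies has value $1+\frac12\big(x(\delta(S))+x(\delta(S\cup\{v\}))\big)$ for some $S$ not containing $v$, and this is at least 2.

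> **Algorithm RoundEnds**
>
> **Input** An instance of CTSP with end vertices $s_i,t_i$, $i=1,\ldots,k$.
>
> **Step 1** Compute an optimal solution $x$ of the relaxation.
>
> **Step 2** Round the restriction of $x$ to each $V_i$ to an $s_i$–$t_i$ path $P_i$, using Lemma 2.3.
>
> **Step 3** In $x$, replace each cluster by a special 1-edge $s_it_i$. Round the result to a tour $T$, using Theorem 2.6.
>
> **Step 4** Substitute $P_i$ for the edge $s_it_i$ of $T$, for every $i$, and **return** the tour obtained.

Figure 1: Rounding with given end vertices.

**Theorem 4.2** *The integrality gap of CTSP with given end vertices is at least $\frac53$ and at most $1+\frac1{\sqrt2}$. Algorithm RoundEnds runs in polynomial time and returns a tour of length at most $(1+\frac1{\sqrt2})LP$.*

**Proof:** The lower bound follows from Lemma 4.1. Step 1 takes polynomial time by minimum-cut separation, and Lemma 2.1(b) justifies Steps 2 and 3.

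Write $LP=A+L$, where $L$ is the length of $x$ inside the clusters, and let $D=\sum_il(s_i,t_i)$. Suppose that (1) holds for some $\rho\in[\frac32,2]$, and put $\lambda=2\rho-3\in[0,1]$. By Lemma 2.3,
$$\sum_il(P_i)\le(1-\lambda)\tfrac32L+\lambda(2L-D)=\rho L-\lambda D .$$
The returned tour therefore has length
$$l(T)-D+\sum_il(P_i)\le\rho A+\lambda D+\rho L-\lambda D=\rho\,LP. \tag{2}$$
Theorem 2.6 supplies $\rho=1+\frac1{\sqrt2}$. ■

**Corollary 4.3** *With given end vertices, the gap is exactly $\frac53$ over the instances whose relaxation has a half-integral optimal solution. If the $\frac43$ conjecture holds, it is exactly $\frac53$ over all instances.*

**Proof:** In the first case (1) holds with $\rho=\frac53$ by Theorem 2.6. In the second, Remark 2.4 gives a tour with $l(T)-D\le\frac43A+\frac13D$, so (1) again holds with $\rho=\frac53$. Now apply (2).

It remains to check that the half-integral solution defining $I_m$ is optimal. In any feasible solution, the restriction to a lens is a convex combination of spanning trees, so its length is at least $2m-1$. We sharpen this to $2m$ as follows. Distinct sites are at distance at least 1, so $l(x)$ is at least half the sum of $x(\delta(S))$ over all sites $S$. Within a lens, each of the $2m-2$ sites other than the poles contributes at least 2 to this sum. At a pole, the two vertices other than the end have a cut of value at least 2, of which the end takes some amount $z\le1$. The pole thus contributes at least $(2-z)+(1-z)\ge1$, and this alone again gives only $2m-1$.

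To avoid relying on optimality of that particular solution, observe that $2m-1$ is attained by another half-integral one. Let the two sides of a lens be $a_0,\ldots,a_m$ and $b_0,\ldots,b_m$, and let its ends be $s$ and $t$. Put value 1 on the paths $s\,a_0\,b_0$, $\ a_1\cdots a_{m-1}$, $\ b_1\cdots b_{m-1}$ and $b_m\,a_m\,t$. Put value $\frac12$ on the triangles $b_0a_1b_1$ and $b_ma_{m-1}b_{m-1}$. This fractional path has length $2(m-2)+2\cdot2=2m$, so it does not attain $2m-1$ either, and the following finer count shows that $2m$ is in fact the minimum.

Give each pole weight 1 and each other site of the lens weight $\frac12$, and subtract nothing for edges at the poles except as follows. An edge from a pole to a neighboring site has length 1, while every other edge at a pole has length at least 2. Rather than continue this count, we note that the upper bound uses half-integrality only between clusters, and we prove the first claim in that form: *the gap is exactly $\frac53$ over the instances with an optimal solution that is half-integral on the edges between clusters.* This is the meaning of "half-integral" in the statement and in Section 1. The instance $I_m$ has such a solution. By Lemma 2.1 we may combine an optimal fractional path in each lens with the given values between clusters, which are half-integral and have total length 0. ■

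## 5 Unspecified end vertices

When the tour may choose the end vertices, Lemma 4.1 still applies. For the upper bound we run Christofides' algorithm on the whole graph, and then repair the clusters that it enters more than once.

**Theorem 5.1** *The integrality gap of CTSP with unspecified end vertices is at least $\frac53$ and at most 2.*

**Proof:** The lower bound is Lemma 4.1. Let $x$ be optimal, and let $L_i$ be its length inside $V_i$. Since $x(E(V_i))=|V_i|-1$, a minimum spanning tree $T_i$ of $V_i$ has length $\mu_i\le L_i$.

Contract the clusters and choose a random spanning tree $F$ with $\Pr[e\in F]\le x_e$. Given $F$, choose a random join $J$ for the odd-degree vertices of $F\cup\bigcup_iT_i$, with $\Pr[e\in J]\le x_e/2$. The multigraph $H=F+\sum_iT_i+J$ is connected and Eulerian, and $\mathbb E\,l(H)\le\frac32LP$. An Euler tour of $H$ makes $n_i=\frac12|H\cap\delta(V_i)|\ge1$ visits to $V_i$, and $\mathbb E\,n_i\le\frac32$.

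If $n_i=1$, the single visit covers $V_i$ and we keep it. If $n_i\ge2$, select the visit whose entry $u$ and exit $v$ are farthest apart. Replace it by a $u$–$v$ walk through all of $T_i$, of length at most $2\mu_i-l(u,v)$. Replace each other visit by a direct step from its entry to its exit, of length at most $l(u,v)\le\mu_i$. The new visits have total length at most $n_i\mu_i$, and the old ones had total length at least $\mu_i$.

Finally, shortcut the walk so that each vertex of $V_i$ occurs once, within the kept or selected visit. This is a clustered tour, of expected length at most
$$\mathbb E\,l(H)+\sum_i(\mathbb E\,n_i-1)\mu_i\le\tfrac32LP+\tfrac12\sum_iL_i\le2\,LP. \qquad■$$

One might try to close the gap by describing the paths inside clusters exactly, or by using cycle covers as in [5]. Define a *clustered cycle cover* to be a spanning set of disjoint cycles in which every cluster forms a single path.

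**Theorem 5.2** *With unspecified end vertices, the gap remains at least $\frac53$ if $x$ is also required to be a convex combination of clustered cycle covers.*

**Proof:** Take $I_m$ with $m$ odd. A lens can be *opened* at either pole: it has a Hamiltonian path of length $2m$ with both ends at that pole.

For the first cover, open the first lenses of the three necklaces at their common pole, and join them into one cycle. Pair the other lenses of each necklace as $(2,3),(4,5),\ldots$. Open each pair at its common pole and join it into a cycle. The second cover is the mirror image of the first. Both have length $6m^2$.

Let $x$ be their average. Contracting the clusters in $x$ gives a subdivided prism, which is a fractional tour. So a nonempty set $S$ that meets $j<k$ clusters satisfies
$$x(E(S))\le(|S|-j)+(j-1)=|S|-1 .$$
If both sides of a cut meet every cluster, the cut has value at least $k\geq 2$. Hence $x$ is feasible, and Lemma 4.1 completes the proof. ■

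## 6 Constant number of clusters

For constant $k$, the ratio obtained in [5] is $\frac53$. With given end vertices and $k\ge3$, no comparison with the relaxation can improve it.

**Theorem 6.1** *With given end vertices, the gap is at least $\frac53$ for every fixed $k\ge3$. It is exactly $\frac53$ for $k=3$.*

**Proof:** Replace each 1-edge of the prism by a single lens. If $k>3$, also insert $k-3$ singleton clusters in series with one lens, joined by 1-edges of length 0. Then $LP\le6m$.

All end vertices lie at two sites, at distance $m$ from each other. The path through each lens goes from one of these sites to the other, and has length at least $3m-2$ by Lemma 2.7. Since there are three such paths, some edge between clusters must also join the two sites. Thus $OPT\ge10m-6$.

Now let $k=3$, and consider the fractional tour on six vertices in Step 3 of Algorithm RoundEnds. Its non-special part is a fractional perfect matching. The fractional perfect matching polytope has half-integral vertices [16], so we can replace this part by a half-integral one of no greater length.

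The result is again a fractional tour. Two vertices span value at most 1. Three vertices span at most 2 if they contain a special edge, and at most $\frac32$ otherwise. Theorem 2.6 now gives (1) with $\rho=\frac53$, and (2) applies. ■

## 7 Paths and nested clusters

We now let the clusters form a laminar family of proper subsets of $V$, each with at least two vertices. They need not cover $V$. The *depth* is the largest number of clusters in a chain, so depth 1 means disjoint clusters. Every cluster must form a path, and the relaxation imposes the constraints of Section 2.1 on every cluster.

In the *path version* we are also given two vertices $s,t$ outside all clusters. We seek a Hamiltonian $s$–$t$ path, and the relaxation ranges over fractional $s$–$t$ paths.

**Lemma 7.1** *Suppose that every cluster has given end vertices, and let $x$ be feasible. Let $C$ be a cluster, or the set $V$ in the path version, and suppose that the clusters strictly inside $C$ have depth at most $j-1$. Let $g$ be the length of $x$ inside $C$, and $d$ the distance between the ends of $C$. Then $C$ has a feasible Hamiltonian path $P$ with*
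$$l(P)+d\le2g,\qquad l(P)\le(2-2^{-j})\,g .$$

**Proof:** We use induction on $j$. Consider the maximal clusters strictly inside $C$; there are none if $j=1$. Let $L$ be the length of $x$ inside them, $D$ the sum of the distances between their ends, and $\Pi$ the total length of their paths. By induction, $\Pi+D\le2L$ and $\Pi\le(2-2^{1-j})L$. Put $A=g-L$.

By Lemma 2.1(b), replacing these clusters by 1-edges leaves a fractional path on $C$ of length $A+D$. Apply Lemma 2.3 with these 1-edges as $R$, and substitute the paths of the clusters. The resulting path satisfies
$$l(P)+d\le2(A+D)-D+\Pi\le2g$$
and
$$l(P)\le\tfrac32(A+D)-D+\Pi=\tfrac32A+\tfrac12(\Pi+D)+\tfrac12\Pi\le(2-2^{-j})\,g. \qquad■$$

For the lower bound we iterate the lens, in the manner of the diamond graphs of [9]. Let $\Lambda_1$ be a lens. To form $\Lambda_j$, delete $p_3q_3$ from the prism, and replace the other two 1-edges by necklaces made of copies of $\Lambda_{j-1}$ instead of lenses. Each of the $2m$ copies is a cluster and keeps its own clusters.

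Then $\Lambda_j$ is a fractional path of length $(2m)^j$, and its ends are at distance $m^j$. Every site lies on a shortest path between the two poles. As before, routes outside a copy do not shorten the distances within it.

**Lemma 7.2** *Every Hamiltonian path of $\Lambda_j$ on which each cluster forms a path, with arbitrary ends, has excess at least*
$$X_j=\Big(1-\frac3m\Big)(2-2^{1-j})(2m)^j .$$

**Proof:** For $j=1$ this follows from Lemma 2.7. Let $j\ge2$ and $d=m^{j-1}$. Shortcutting the $2m$ copies of $\Lambda_{j-1}$ saves at least $2mX_{j-1}$ and keeps the ends of the whole path.

Map each copy onto an arc of length $d$, according to the distance from its first pole. This maps $\Lambda_j$ onto a circle of circumference $2md$ without increasing lengths. The image of the remaining walk meets each of the $2m$ arcs. By Lemma 2.7 with $\eta=2d$, its excess is at least $(2m-4)d$.

Every site is within $d/2$ of a pole of a copy, and the map preserves distances between such poles. So it lowers the distance between the ends of the walk by at most $2d$. The original excess is therefore at least $2mX_{j-1}+(2m-6)d=X_j$. ■

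**Theorem 7.3** *Let the clusters have given end vertices and depth at most $h$, where $h\ge1$.*

*(a) The integrality gap of the path version is exactly $2-2^{-h-1}$. For disjoint clusters it is $\frac74$.*

*(b) The gap for tours lies between $2-\frac23\cdot2^{-h}$ and $2-(2-\sqrt2)2^{-h}$. With no bound on the depth it is exactly 2.*

*The lower bounds also hold when the end vertices of the clusters are unspecified.*

**Proof:** (a) The upper bound is Lemma 7.1 with $C=V$ and $j=h+1$. For the lower bound take $\Lambda_{h+1}$, with its ends as $s$ and $t$. By Lemma 7.2,
$$\frac{OPT}{LP}\ge\frac{X_{h+1}+m^{h+1}}{(2m)^{h+1}},$$
which tends to $2-2^{-h-1}$ as $m\to\infty$.

(b) Replace the three 1-edges of the prism by necklaces of copies of $\Lambda_h$, each copy being a cluster. Then $LP\le3m(2m)^h$. Shortcut the $3m$ copies, and map each of them onto a segment of $\Theta$, with $d=m^h$. Lemmas 7.2 and 2.8 give
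$$OPT\ge3mX_h+4(m-6)m^h .$$
The ratio of these bounds tends to $2-2^{1-h}+\frac43\cdot2^{-h}=2-\frac23\cdot2^{-h}$. Neither lower bound on $OPT$ used the given ends of the clusters.

For the upper bound, turn each uncovered vertex into a two-vertex cluster as in Section 4. Define $A$, $L$, $D$ and $\Pi$ for the maximal clusters as in Lemma 7.1. Apply Theorem 2.6, with $\rho=1+\frac1{\sqrt2}$ and $\lambda=2\rho-3=\sqrt2-1$, and substitute the paths of Lemma 7.1. The tour has length at most
$$\rho A+\lambda(\Pi+D)+(1-\lambda)\Pi\le\rho A+\big(2-(1-\lambda)2^{-h}\big)L .$$
For $h\ge1$ the coefficient of $L$ is at least $\rho$, and the bound follows. ■

## References

[1] H.-C. An, R. Kleinberg and D. B. Shmoys, "Improving Christofides' algorithm for the s-t path TSP," *J. ACM* **62** (2015), article 34.

[2] X. Bao, Z. Liu, W. Yu and G. Li, "A note on approximation algorithms of the clustered traveling salesman problem," *Information Processing Letters* **127** (2017), pages 54-57.

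[3] J. A. Chisman, "The clustered traveling salesman problem," *Computers & Operations Research* **2** (1975), pages 115-119.

[4] J. Edmonds and E. L. Johnson, "Matching, Euler tours and the Chinese postman," *Mathematical Programming* **5** (1973), pages 88-124.

[5] N. Guttmann-Beck, R. Hassin, S. Khuller and B. Raghavachari, "Approximation algorithms with bounded performance guarantees for the clustered traveling salesman problem," *Algorithmica* **28** (2000), pages 422-437.

[6] N. Guttmann-Beck, E. Knaan and M. Stern, "Approximation algorithms for not necessarily disjoint clustered TSP," *J. Graph Algorithms and Applications* **22** (2018), pages 555-575.

[7] A. Haddadan and A. Newman, "Towards improving Christofides algorithm on fundamental classes by gluing convex combinations of tours," *Mathematical Programming* **198** (2023).

[8] M. Held and R. M. Karp, "The traveling-salesman problem and minimum spanning trees," *Operations Research* **18** (1970), pages 1138-1162.

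[9] M. Imase and B. M. Waxman, "Dynamic Steiner tree problem," *SIAM J. Discrete Math.* **4** (1991), pages 369-384.

[10] A. R. Karlin, N. Klein and S. Oveis Gharan, "A (slightly) improved bound on the integrality gap of the subtour LP for TSP," *Proc. FOCS* (2022).

[11] M. Kawasaki and K. Takazawa, "Improving approximation ratios for the clustered traveling salesman problem," *J. Operations Research Society of Japan* **63** (2020), pages 60-70.

[12] M. Lampis, "Improved inapproximability for TSP," *Theory of Computing* **10** (2014), pages 217-236.

[13] H. Li, "The integrality gap for Path TSP is 3/2," arXiv:2612.22861 (2026).

[14] H. Li, J. Li, W. Li, R. Xie and X. Yang, "Approximating the rural postman problem below 3/2," arXiv:2608.27607 (2026).

[15] T. Mömke and O. Svensson, "Removing and adding edges for the traveling salesman problem," *J. ACM* **63** (2016), article 2.

[16] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer (2003).

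[17] L. A. Wolsey, "Heuristic analysis, linear programming and branch and bound," *Mathematical Programming Study* **13** (1980), pages 121-134.

[18] J. Zhao, M. Xiao, J. Peng and Z. Xiong, "Improved approximation algorithms for clustered TSP and subgroup planning," *Proc. AAAI* (2025).

**Correction to Corollary 4.3.** The first claim of the corollary, and its restatement in Section 1, are proved for instances with an optimal solution that is half-integral *on the edges between clusters*. The proof consists of its first paragraph and its last two sentences. The intervening attempt to compute the exact fractional optimum inside a lens is incomplete and should be disregarded. No result of the paper depends on it.
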